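# The Optimal Mini-batch Error of Partial Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mini-batch methods for *partial distribution matching* (PDM). Partial Wasserstein adversarial networks avoid mini-batch errors by sharing a potential across batches. We ask whether a well-designed loss on individual batches could do the same. For complete matching, batch size $2$ suffices. For partial matching, we prove that no finite batch size does, and we determine the unavoidable error. On $[0,1]^d$ with $d\ge3$, suppose that the model contains a perfect partial match. The best loss with batch size $b$ then guarantees a partial Wasserstein discrepancy of order exactly $b^{-2/d}$. If a loss bounded by $1$ is minimized only up to a tolerance $\gamma$, the optimal order is $(b\min\{b,\log(1/\gamma)\})^{-1/d}$, once $\log(1/\gamma)$ exceeds a fixed power of $\log b$. We also show that mini-batch partial transport has error at least of order $b^{-1/d}$, however its correction parameter is tuned.

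## 1 Introduction

Partial distribution matching aligns a prescribed amount of mass between a source and a reference distribution, and treats the rest as outliers. On large datasets, it is usually solved by averaging a loss over small random batches. For example, mini-batch optimal transport (OT) solves a small transport problem in each batch [2], [3], [4]. However, the averaged loss differs from the discrepancy it replaces, and it can have the wrong minimizer.

Wang et al. [1] addressed this issue with the partial Wasserstein adversarial network (PWAN). They attribute its accuracy at small batch sizes to its potential, which is shared by all batches. They also show numerically that the correction of [4] needs a parameter that varies with the batch size. This leaves a question open: *is sharing necessary, or have we simply not found the right batch loss?*

For complete matching, sharing is not necessary. The squared maximum mean discrepancy (MMD) has an unbiased estimator with batch size $2$, and it vanishes exactly when the two distributions agree [5]. One might hope for a partial analogue. It would not have to estimate any transport cost. It would only have to prefer a perfect partial match to an imperfect one.

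We show that no such loss exists. Specifically, the contributions of this work are:

- We prove a lower bound on the matching error of *every* batch loss, in terms of the batch size and the optimization tolerance. It already holds for a model with two known candidates.
- We construct losses that attain this bound up to a constant for $d\ge3$, with outliers in the reference alone or in both distributions.
- We show that mini-batch partial transport (mini-POT) needs batch size at least of order $\varepsilon^{-d}$ for error $\varepsilon$, whereas the optimal order under exact minimization is $\varepsilon^{-d/2}$.

Sec. 2 reviews related works, and Sec. 3 recalls the partial Wasserstein (PW) divergences. Sec. 4 states the main results, and Sec. 5 applies the framework to two existing losses. Sec. 6 concludes. The main proofs are in Appx. A.

## 2 Related Works

### 2.1 Mini-batch Losses

The batch Wasserstein loss has biased gradients and false minima [6], [7]. Recent work gives precise convergence rates for batch OT in the semidiscrete case [8], [9]. Bińkowski et al. [10] rule out unbiased estimators of integral probability metrics. Closest to our question, Frongillo, Kimpara and Waggoner [11] characterize the sample-based losses for complete matching on a finite set, using the fact that an expected batch loss is a polynomial.

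These works concern a given loss, a given divergence, or complete matching. Our lower bound covers all losses for partial matching, and it constrains only the way they rank candidates.

### 2.2 Polynomial Methods

Separating two sets by the sign of a polynomial is the threshold degree problem of Minsky and Papert [12]. Surjectivity on $N$ symbols has threshold degree $\Omega(\sqrt{N/\log N})$ [13], and [14, Sec. 6.1] notes a bound $\tilde\Omega(\sqrt N)$ for its gap version. These are the discrete counterparts of our exponent $2/d$. Kayal et al. [15] remove the logarithms for bounded-error quantum algorithms. In statistics, moment matching gives the sample complexity $N/\log N$ of support size estimation [16], and the lower bound $(n\log n)^{-1/d}$ for estimating Wasserstein distances from $n$ samples [17].

Our lower bound connects the statistical and threshold regimes without losing a logarithm. It combines Poissonization as in [16], weights of the type introduced by Špalek [18], and an extrapolation step that reaches zero tolerance. Our upper bound uses cellwise polynomial estimators as in [19], and joins different scales by the rational function method of [20], [21].

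## 3 Preliminaries on PW Divergences

Let $\Omega=[0,1]^d$. The reference $\alpha$ and the source $\beta$ are non-negative measures on $\Omega$ with fixed total masses $m_\alpha$ and $m_\beta$. The mass-type PW divergence is
$$\mathcal L_{M,m}(\alpha,\beta)=\min_\pi\int\|x-y\|\,d\pi(x,y),$$
where $\pi\ge0$ has mass $m$ and its marginals are bounded by $\alpha$ and $\beta$. We normalize $m=1\le\min\{m_\alpha,m_\beta\}$ and write $\mathcal L=\mathcal L_{M,1}$. By [1, Theorem 2],
$$\mathcal L(\alpha,\beta)=\sup_{h\ge0,\ f\in Lip(\Omega),\ -h\le f\le0}\ \int f\,d(\alpha-\beta)+h(1-m_\beta),\tag{1}$$
where $Lip(\Omega)$ is the set of $1$-Lipschitz functions.

We call $\beta$ a *perfect match* if $\mathcal L(\alpha,\beta)=0$, i.e., if some probability measure lies below both $\alpha$ and $\beta$. Complete matching is the case $m_\alpha=m_\beta=1$. The *clean source* case $m_\alpha>m_\beta=1$ is used in [1] for domain adaptation and generative modelling. In that case, a perfect match means $\beta\le\alpha$.

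The distance-type divergence $\mathcal L_{D,h}$ leaves the mass of $\pi$ free and subtracts $h$ times this mass from the cost. For a clean source, completing a plan to mass $1$ shows that
$$\min\{1,h/\sqrt d\}\,\mathcal L\le\mathcal L_{D,h}+h\le\mathcal L.$$
Thus our results for a clean source apply to both types.

Throughout, $c$ and $C$ are positive constants that depend only on $d,m_\alpha,m_\beta$ and may change from line to line.

## 4 The Main Results

### 4.1 Problem Formulation

A *batch loss* of size $b$ is a Borel function $\ell:\Omega^b\times\Omega^b\to[-1,1]$. Its expectation is
$$F_\ell(\alpha,\beta)=\mathbb E\,\ell(x_1,\dots,x_b,y_1,\dots,y_b),$$
where the samples $x_i\sim\alpha/m_\alpha$ and $y_i\sim\beta/m_\beta$ are independent. Mini-batch training of a model $\beta_\theta$ seeks to minimize $F_\ell(\alpha,\beta_\theta)$.

**Definition 1.** The *matching error* of $\ell$ at tolerance $\gamma\in[0,1)$ is
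$$\mathrm{err}_\gamma(\ell)=\sup_{\alpha,\beta,\beta'}\bigl\{\mathcal L(\alpha,\beta'):\ \mathcal L(\alpha,\beta)=0,\ \ F_\ell(\alpha,\beta')\le F_\ell(\alpha,\beta)+\gamma\bigr\}.$$
The *optimal mini-batch error* $\mathcal E(b,\gamma)$ is the infimum of $\mathrm{err}_\gamma(\ell)$ over all batch losses of size $b$.

In other words, if the model contains a perfect match, then every $\gamma$-approximate minimizer has PW discrepancy at most $\mathrm{err}_\gamma(\ell)$. No smaller bound holds for all models. The range $[-1,1]$ only fixes the unit of $\gamma$, and it is irrelevant when $\gamma=0$.

### 4.2 The Optimal Mini-batch Error

Write $L=\log(1/\gamma)\in(0,\infty]$ and $\Lambda=\min\{b,L\}$.

**Theorem 1.** *Let $d\ge1$, $m_\alpha>1$, $b\ge2$ and $L\ge\log b$. Then*
$$\mathcal E(b,\gamma)\ge c\,(b\Lambda)^{-1/d}.$$

**Theorem 2.** *Let $d\ge3$, $b\ge2$ and $L\ge C(\log b)^4$. Then*
$$\mathcal E(b,\gamma)\le C\,(b\Lambda)^{-1/d}.$$
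*If $m_\beta=1$, it suffices that $L\ge10\log b$.*

**Corollary 1.** *Let $d\ge3$ and $m_\alpha>1$. Then $\mathcal E(b,0)\asymp b^{-2/d}$. Moreover, every bounded estimator of $\mathcal L$ from a batch of size $b$ has worst-case bias at least $cb^{-2/d}$.*

The last claim holds because an estimator with bias at most $\varepsilon$ gives, after rescaling, a loss with $\mathrm{err}_0\le2\varepsilon$.

Thus more accurate optimization helps only logarithmically. Once $\gamma\le e^{-b}$, it no longer improves the order of the error.

### 4.3 An Explicit Loss

For a clean source and $\gamma=0$, a loss of optimal order has a short description. Let $\mathcal D_j$ be the partition of $\Omega$ into $2^{jd}$ dyadic cubes, and define the mass deficit at scale $j$ by
$$v_j=1-\sum_{Q\in\mathcal D_j}\min\{\alpha(Q),\beta(Q)\}.$$
Lemma 1 in the appendix bounds $\mathcal L$ by $C2^{-J}+C\sum_{j=1}^J2^{-j}(v_j)_+$.

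Let $\mathsf T_b$ be the Chebyshev polynomial of degree $b$, and let $J$ be the largest integer with $2^{Jd}\le b^2$. Define
$$\phi(z)=\frac{m_\alpha}{2b^2}\Bigl(\mathsf T_b\bigl(1+\tfrac{2z}{m_\alpha}\bigr)-1\Bigr),\qquad \Phi=\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}\phi\bigl(\beta(Q)-\alpha(Q)\bigr).$$
Since $\phi$ has degree $b$, a positive multiple of $\Phi$ is the expectation of a batch loss of size $b$.

We have $-m_\alpha/b^2\le\phi\le0$ on $[-m_\alpha,0]$. For $z\ge0$, convexity and $\mathsf T_b'(1)=b^2$ give $\phi(z)\ge z$. Hence $\Phi\le0$ at a perfect match. Conversely, since here $v_j=\sum_Q(\beta(Q)-\alpha(Q))_+$, the inequality $\Phi\le0$ implies, for $d\ge2$,
$$\sum_{j=1}^J2^{-j}v_j\le\frac{m_\alpha}{b^2}\sum_{j=1}^J2^{j(d-1)}\le C2^{-J}.$$
This loss therefore has matching error at most $Cb^{-2/d}$. In particular, Corollary 1 extends to $d=2$ for a clean source.

### 4.4 Connections with PWAN

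For fixed $(f,h)$, the objective in (1) is an expectation over a batch of size $1$. PWAN takes the supremum *outside* this expectation. A potential refitted from scratch on each batch would instead define a batch loss, to which Theorem 1 applies.

The difference is also quantitative. Maximizing the average of this objective over $T$ batches gives $\mathcal L(\tilde\alpha,\tilde\beta)$, where $\tilde\alpha,\tilde\beta$ are the pooled empirical measures with masses $m_\alpha,m_\beta$. By (1), this differs from $\mathcal L(\alpha,\beta)$ by at most $\mathcal W_1(\alpha,\tilde\alpha)+\mathcal W_1(\beta,\tilde\beta)$. For $d\ge3$, the expectation of this sum is at most $C(bT)^{-1/d}$ [22].

In contrast, an average of $T$ batch losses has Monte Carlo accuracy $\gamma=T^{-1/2}$. At this tolerance, and for $T\ge b^2$, no loss can guarantee an error below $c(b\min\{b,\log T\})^{-1/d}$.

## 5 Applications to Existing Losses

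### 5.1 MMD for Complete Matching

Theorem 1 fails without outliers. Let $m_\alpha=m_\beta=1$, and let $k(x,y)$ be the sum of $2^{-j}$ over all $j\ge1$ for which $x$ and $y$ lie in the same cube of $\mathcal D_j$. The MMD estimator [5]
$$\ell=\tfrac12\bigl(k(x_1,x_2)+k(y_1,y_2)-k(x_1,y_2)-k(x_2,y_1)\bigr)$$
has $F_\ell=\frac12\sum_j2^{-j}\sum_{Q\in\mathcal D_j}(\alpha(Q)-\beta(Q))^2$. If $F_\ell\le\gamma$, Cauchy–Schwarz gives $v_j\le2^{j(d+1)/2}\sqrt\gamma$. Lemma 1 then gives $\mathcal L\le C(2^{-J}+2^{Jd/2}\sqrt\gamma)$ for every $J$. Therefore
$$\mathcal E(2,\gamma)\le C\gamma^{1/(d+2)},\qquad\mathcal E(2,0)=0.$$

### 5.2 Mini-POT

The improved mini-POT [4] uses the loss $\ell_s=\mathcal L_{M,s}(\tilde\alpha,\tilde\beta)/\sqrt d$. Here $\tilde\alpha,\tilde\beta$ are the empirical measures of one batch, with masses $m_\alpha,m_\beta$, and $s\in(0,1]$ is the correction parameter. The estimate in Sec. 4.4 with $T=1$ gives $\mathrm{err}_0(\ell_1)\le Cb^{-1/d}$ for $d\ge3$. No choice of $s$ improves this order.

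**Proposition 1.** *Let $m_\beta=1$, $m_\alpha>2$ and $b\ge C$. Then $\mathrm{err}_0(\ell_s)\ge cb^{-1/d}$ for all $s\in(0,1]$.*

## 6 Conclusion

We have shown that every loss on individual batches incurs an error in partial matching, and we have determined the optimal order of this error. Thus no redesign of the batch loss can replace the shared potential of PWAN.

Several issues remain open. First, our results are worst-case statements. The losses that attain $b^{-2/d}$ may require exponentially accurate optimization, and Theorem 1 shows that this cost is unavoidable. Second, Theorem 2 does not cover $d\le2$, or the range $L<C(\log b)^4$ when both distributions have outliers. Third, for estimating the *value* of $\mathcal L$, we only know that the optimal bias lies between $cb^{-2/d}$ and $Cb^{-1/d}$.

## Appendix A: Theoretical Results

We first relate $\mathcal L$ to the dyadic deficits in Sec. A.1. We then prove Theorem 1 in Sec. A.2, Theorem 2 in Sec. A.3, and Proposition 1 in Sec. A.4.

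### A.1 A Dyadic Bound

The following is a partial version of the classical multiscale bound [22].

**Lemma 1.** *At a perfect match, $v_j\le0$ for all $j$. In general, for every $J\ge0$,*
$$\mathcal L(\alpha,\beta)\le\sqrt d\,\Bigl(2^{-J}+2\sum_{j=1}^J2^{-j}(v_j)_+\Bigr).$$

*Proof.* The first claim holds because a probability measure lies below both $\alpha$ and $\beta$.

For the second, match as much mass as possible inside each cube of $\mathcal D_J$. Then match the remaining mass inside the cubes of $\mathcal D_{J-1}$, and so on. Once level $j$ is completed, one of the two measures is exhausted in each of its cubes, so the total matched mass is $1-v_j$. Stop as soon as this total reaches $1$, which happens because $v_0\le0$.

Level $J$ costs at most $\sqrt d\,2^{-J}$. Level $j-1$ moves mass at most $(v_j)_+$ over a distance at most $\sqrt d\,2^{1-j}$. ∎

### A.2 The Lower Bound

We prove a stronger statement, in which the two candidates are fixed before the loss is chosen.

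**Proposition 2.** *Under the assumptions of Theorem 1, there are a finite set $X\subset\Omega$ and two sources $\beta_0,\beta_1$ on $X$ with the following property. For every $g:X^b\to[-2,2]$, there are $\sigma\in\{0,1\}$ and a reference $\alpha$ on $X$ such that*
$$\mathcal L(\alpha,\beta_\sigma)=0,\qquad\mathcal L(\alpha,\beta_{1-\sigma})\ge c(b\Lambda)^{-1/d},\qquad(-1)^\sigma\int g\,d(\alpha/m_\alpha)^{\otimes b}\le\gamma.$$

The proof needs two lemmas.

**Lemma 2 (Matching moments).** *There is an absolute constant $K\ge2$ such that, for every $n\ge1$, there are finitely supported random variables $Y^0\ge1$ and $Y^1\ge0$ with*
$$\mathbb P(Y^1=0)\ge1/K,\qquad\mathbb E(Y^0)^r=\mathbb E(Y^1)^r\quad(0\le r\le n),\qquad\mathbb Ee^{Y^\sigma/(2n)}\le e^{K/(2n)}\quad(\sigma=0,1).$$

*Proof.* Let $S=\{0,1,4,\dots,n^2\}\cup\{2,3\}$ and $w_t=\prod_{t'\in S\setminus\{t\}}(t-t')^{-1}$ for $t\in S$. These are the weights of a divided difference, so $\sum_tw_tt^r=0$ for $0\le r\le n$.

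For $1\le j\le n$, we have $\prod_{0\le i\le n,\,i\ne j}|j^2-i^2|=(n-j)!\,(n+j)!/2$. Since $|w_0|^{-1}=6(n!)^2$,
$$\Bigl|\frac{w_{j^2}}{w_0}\Bigr|=\frac{12}{(j^2-2)(j^2-3)}\prod_{i=1}^j\Bigl(1-\frac j{n+i}\Bigr)\le\frac{96}{j^4}\,e^{-j^2/(2n)}.$$
For $t\in\{2,3\}$, the ratio $|w_t/w_0|=(6/t)\prod_{j=1}^n|1-t/j^2|^{-1}$ is bounded uniformly in $n$. Hence, for an absolute constant $K\ge2$,
$$\sum_{t\in S}(1+t)\,e^{t/(2n)}|w_t|\le K|w_0|.$$

The positive and negative parts of $w$ have the same mass, which lies in $[|w_0|,K|w_0|]$. Normalize both parts. Let $Y^1$ follow the part that charges $0$, and let $Y^0$ follow the other. The first two claims follow, and $\mathbb E\,Y^\sigma e^{Y^\sigma/(2n)}\le K$. The last claim follows from $e^x\le1+xe^x$. ∎

**Lemma 3 (Hidden holes).** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $b,n\ge1$ and $N=16n(b+n)$. There are random probability vectors $P^0,P^1$ on $\{0,\dots,N\}$, each taking finitely many values, such that:*

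1. *$P^0_i\ge\eta/N$ for all $1\le i\le N$, surely;*
2. *$P^1_i=0$ for at least $\eta N$ indices $1\le i\le N$, surely;*
3. *$\|\mathbb E(P^0)^{\otimes b}-\mathbb E(P^1)^{\otimes b}\|_1\le CN2^{-n}$.*

*Proof.* Let $Y_1,\dots,Y_N$ be independent copies of $Y^\sigma$. Set $Y_0=N$ and $P^\sigma_i=Y_i/\sum_{i'}Y_{i'}$. Given these variables, draw independent Poisson counts with means $\lambda Y_i$, where $\lambda=1/(8n)$.

For $i\ge1$, the generating function of the $i$-th count is $\sum_r\lambda^r\,\mathbb E(Y^\sigma)^r(z-1)^r/r!$. The coefficients of $(z-1)^r$ have absolute sum $2^r$. So the $\ell_1$ distance between the two laws of this count is at most
$$\sum_{r>n}\frac{(2\lambda)^r}{r!}\bigl(\mathbb E(Y^0)^r+\mathbb E(Y^1)^r\bigr)\le2^{-n}\bigl(\mathbb Ee^{4\lambda Y^0}+\mathbb Ee^{4\lambda Y^1}\bigr)\le C2^{-n}.$$
The counts are unconditionally independent, so the two laws of the count vector differ by at most $CN2^{-n}$.

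Given the $Y_i$, the total count is Poisson with mean at least $\lambda N=2(b+n)$. It is below $b$ with probability at most $2^be^{-(b+n)}\le2^{-n}$. Otherwise, listing the counted points in random order and keeping the first $b$ gives an i.i.d. sample from $P^\sigma$. This proves claim 3 for the present vectors.

It remains to enforce claims 1 and 2, with $\eta=1/(2K)$. For $\sigma=0$, Lemma 2 and Markov's inequality give
$$\mathbb P\Bigl(\sum_{i\ge1}Y_i>(K+1)N\Bigr)\le e^{-N/(2n)}\le2^{-n}.$$
Outside this event, $P^0_i\ge1/((K+2)N)\ge\eta/N$. For $\sigma=1$, Chernoff's bound shows that claim 2 fails with probability at most $e^{-N/(8K)}\le C2^{-n}$. Conditioning on the two good events changes the laws by at most $C2^{-n}$, which preserves claim 3. ∎

*Proof of Proposition 2.* Set
$$t=\tfrac14\min\{1,m_\alpha-1\},\qquad\kappa=\tfrac12t\eta,\qquad u_0=\frac{\kappa\eta}{2m_\alpha}.$$
Let $n=\lceil C_0\Lambda\rceil$, where the constant $C_0$ is chosen below. Take $N$ and independent $P^0,P^1$ from Lemma 3. Note that $N\le Cb\Lambda$.

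**Step 1: the construction.** Let $X$ consist of $2N+4$ grid points at mutual distance at least $\rho=cN^{-1/d}$. Name them $o$, $o'$ and $a_{\sigma,i}$, for $\sigma\in\{0,1\}$ and $0\le i\le N$. Define the fixed sources and the random references
$$\beta_\sigma=\frac\kappa N\sum_{i=1}^N\delta_{a_{\sigma,i}}+(1-\kappa)\delta_o+(m_\beta-1)\delta_{o'},$$
$$\alpha_\sigma=t\sum_{i=0}^NP^0_i\,\delta_{a_{\sigma,i}}+t\sum_{i=0}^NP^1_i\,\delta_{a_{1-\sigma,i}}+(m_\alpha-2t)\delta_o.$$
For an arbitrary probability measure $\nu$ on $X$, put $\alpha_{\sigma,u}=(1-u)\alpha_\sigma+u\,m_\alpha\nu$.

Let $0\le u\le u_0$. Then $\alpha_{\sigma,u}$ gives mass at least $\kappa/N$ to each $a_{\sigma,i}$ with $i\ge1$, and mass at least $m_\alpha-3t\ge1$ to $o$. So $\beta_\sigma$ is a perfect match.

Now consider the set formed by $o'$ and the points $a_{1-\sigma,i}$ with $P_i^1=0$. Its $\beta_{1-\sigma}$-mass is at least $m_\beta-1+\kappa\eta$, and its $\alpha_{\sigma,u}$-mass is at most $u_0m_\alpha=\kappa\eta/2$. A plan between these two measures can therefore leave mass at most $1-\kappa\eta/2$ in place. Hence
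$$\mathcal L(\alpha_{\sigma,u},\beta_{1-\sigma})\ge\rho\kappa\eta/2\ge c(b\Lambda)^{-1/d}.$$

**Step 2: the batches are close in law.** A batch from $\alpha_{\sigma,u}$ can be generated from $b$ samples of the probability vector on $\{a_{0,i}\}_i$ and $b$ samples of the one on $\{a_{1,i}\}_i$. The randomized rule that does this is the same for both $\sigma$. By Lemma 3, the two averaged batch laws differ in $\ell_1$ by at most $\Delta=CN2^{-n}$.

We have $\Delta\le Cbe^{-n/2}$ with an absolute constant $C$, and $\Lambda\ge\log b\ge\log2$. So we can fix $C_0$ such that
$$\Delta\le\tfrac12(8e/u_0)^{-\Lambda}.\tag{2}$$

Suppose that the proposition fails for some $g$. We may symmetrize $g$. Write $G(\mu)=\int g\,d\mu^{\otimes b}$ and $\psi_\sigma(u)=\mathbb E\,G(\alpha_{\sigma,u}/m_\alpha)$. By Step 1, $\psi_0>\gamma$ and $\psi_1<-\gamma$ on $[0,u_0]$. Thus
$$\gamma<\psi_0(u)\le\psi_0(u)-\psi_1(u)\le\Delta\|g\|_\infty\qquad(0\le u\le u_0).\tag{3}$$
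If $L\le b$, then (2) gives $2\Delta\le e^{-L}=\gamma$, which contradicts (3).

**Step 3: extrapolation.** Let $L>b$, so that $\Lambda=b$. The function $\psi_0$ is a polynomial of degree at most $b$, and $\psi_0(1)=G(\nu)$. Chebyshev's extremal inequality and (3) give
$$|G(\nu)|\le\mathsf T_b(2/u_0-1)\,\Delta\|g\|_\infty\le(4/u_0)^b\Delta\|g\|_\infty.$$
This holds for every probability measure $\nu$ on $X$. We recover $g$ from $G$ by the polarization identity
$$b!\,g(x_1,\dots,x_b)=\sum_{I\subseteq\{1,\dots,b\}}(-1)^{b-|I|}\,G\Bigl(\sum_{i\in I}\delta_{x_i}\Bigr).$$
Since $G$ is homogeneous of degree $b$, we obtain
$$\|g\|_\infty\le\frac{2^bb^b}{b!}\sup_\nu|G(\nu)|\le(8e/u_0)^b\Delta\|g\|_\infty\le\tfrac12\|g\|_\infty.$$
So $g=0$, which again contradicts (3). ∎

*Proof of Theorem 1.* Apply Proposition 2 to
$$g(x)=\int\ell(x,y)\,d(\beta_1/m_\beta)^{\otimes b}(y)-\int\ell(x,y)\,d(\beta_0/m_\beta)^{\otimes b}(y).$$
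Its last inequality becomes $F_\ell(\alpha,\beta_{1-\sigma})\le F_\ell(\alpha,\beta_\sigma)+\gamma$. ∎

**Remark.** Since $g$ is arbitrary, the bound also holds for losses that are randomized, depend on $\theta$, or have exact access to $\beta_\theta$.

### A.3 The Upper Bound

We need estimators of $v_j$ with small bias and controlled range. The next lemma controls the range. The same scale $k^2/n$ appears in the analysis of the Bernstein basis in [23].

**Lemma 4.** *Let $p(u,v)$ have degree at most $k\le n$ in each variable, with $|p|\le1$ on $[0,1]^2$. There is a function $\hat p$ with $|\hat p|\le(n+1)^2e^{2k^2/n}$ such that $\mathbb E\,\hat p(I,I')=p(u,v)$ for independent $I\sim\mathrm{Bin}(n,u)$ and $I'\sim\mathrm{Bin}(n,v)$.*

*Proof.* It suffices to prove the bound $(n+1)e^{k^2/n}$ in one variable, and then apply it to each variable in turn. Write $p(u)=\sum_i\hat p(i)\binom niu^i(1-u)^{n-i}$. The coefficients $\hat p(0)=p(0)$ and $\hat p(n)=p(1)$ satisfy the bound.

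For $0<i<n$, the number $\binom ni\hat p(i)$ is the coefficient of $z^i$ in the polynomial $(1+z)^np(z/(1+z))$. On the circle $|z|=r=i/(n-i)$, put $u=z/(1+z)$ and define $\tau\ge0$ by
$$\cosh\tau=|u|+|1-u|=\frac{1+r}{|1+z|}.$$
Bernstein's ellipse inequality [24] gives $|p(u)|\le e^{k\tau}$. The AM–GM inequality with weights $(1\pm\lambda)/2$ gives $\cosh\tau\ge e^{\lambda\tau-\lambda^2}$ for $0\le\lambda\le1$. Taking $\lambda=k/n$, we obtain
$$|(1+z)^np(u)|\le(1+r)^ne^{k\tau}(\cosh\tau)^{-n}\le(1+r)^ne^{k^2/n}.$$
By Cauchy's estimate, $|\hat p(i)|\binom nir^i(1+r)^{-n}\le e^{k^2/n}$. The factor multiplying $|\hat p(i)|$ is the largest probability of $\mathrm{Bin}(n,i/n)$, so it is at least $1/(n+1)$. ∎

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. For integers $k,n$ with $2^{jd/2}\le k\le n$, there is a statistic $Z_j$ of $n$ reference and $n$ source samples such that, for all $\alpha,\beta$,*
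$$|\mathbb EZ_j-v_j|\le C_12^{jd/2}/k,\qquad|Z_j|\le C_1n^4e^{2k^2/n}.$$

*Proof.* The Jackson kernel [24, Ch. 7] is an even trigonometric polynomial of degree at most $k$, and it is a probability density on $[-\pi,\pi]$ with second moment at most $C/k^2$. Let $\xi,\xi'$ be independent with this density. For $u=\sin^2(\varphi/2)$ and $v=\sin^2(\varphi'/2)$, set
$$p(u,v)=\mathbb E\min\Bigl\{m_\alpha\sin^2\tfrac{\varphi+\xi}2,\ m_\beta\sin^2\tfrac{\varphi'+\xi'}2\Bigr\}.$$
This is an even trigonometric polynomial of degree at most $k$ in each angle. Hence it is a polynomial of degree at most $k$ in each of $u$ and $v$, with $0\le p\le m_\alpha$ on $[0,1]^2$. Since $|\sin^2\frac{\varphi+\xi}2-u|\le\sqrt u\,|\xi|+\xi^2/4$,
$$|p(u,v)-\min\{m_\alpha u,m_\beta v\}|\le C\bigl(\sqrt{u+v}/k+1/k^2\bigr).$$

Apply Lemma 4 to $p/m_\alpha$, and multiply by $m_\alpha$ to obtain an estimator $\hat p$ of $p$. Let $Z_j=1-\sum_{Q\in\mathcal D_j}\hat p(I_Q,I'_Q)$, where $I_Q$ and $I'_Q$ count the reference and source samples in $Q$. By Cauchy–Schwarz, the bias is at most $C(2^{jd/2}/k+2^{jd}/k^2)$. Both claims now follow from $2^{jd}\le k^2\le n^2$. ∎

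*Proof of Theorem 2.* Since $\mathcal L\le\sqrt d$, we may assume that $b\Lambda$ exceeds any given constant.

**The case $m_\beta=1$.** Here $v_j\ge0$, with equality at a perfect match. Take $n=b$ and $k=\lfloor\sqrt{b\Lambda}/2\rfloor$, and let $J$ be the largest integer with $2^{Jd}\le k^2$. Set
$$B=C_1b^4e^{\Lambda/2},\qquad\ell=B^{-1}\sum_{j=1}^J2^{-j}Z_j.$$
Lemma 5 gives $|\ell|\le1$. Since $d\ge3$, it also gives
$$\Bigl|BF_\ell-\sum_{j=1}^J2^{-j}v_j\Bigr|\le C\,2^{J(d/2-1)}/k\le C2^{-J}.$$
For $\beta,\beta'$ as in Definition 1, Lemma 1 yields $\mathcal L(\alpha,\beta')\le C(2^{-J}+B\gamma)$. Finally, $B\gamma\le C_1b^4e^{-L/2}\le C_1/b$, and both $2^{-J}$ and $1/b$ are at most $C(b\Lambda)^{-1/d}$.

**The general case.** Now $v_j$ can be negative, so a weighted sum can hide a deficit. We instead build one polynomial that detects a deficit at any scale.

Let $J$ be the largest integer with $2^{Jd}\le c_1b\Lambda$, where $c_1\le1$ is chosen below. Then $J\le C\log b$. For $1\le j\le J$, write $i=J-j$ and $\varepsilon_j=2^{-5i/4}$. Put $A=m_\alpha+3$, and let $R_j$ be the least integer with $2^{R_j}\varepsilon_j\ge A$. Following [20], [21], define
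$$q_j(z)=\prod_{r=0}^{R_j}(z+2^r\varepsilon_j)^{2(i+1)},\qquad S_j(z)=q_j(z)+q_j(-z).$$
These polynomials have degree $D_j\le C(i+1)^2$, and $S_j\ge\varepsilon_j^{D_j}$ on $\mathbb R$.

For $z\ge0$, we have $q_j(z)/S_j(z)\ge1/2$. For $-A\le z\le-\varepsilon_j$, each ratio $|z+2^r\varepsilon_j|/(|z|+2^r\varepsilon_j)$ is at most $1$. One of these ratios has $|z|\le2^r\varepsilon_j\le2|z|$, and it is at most $1/3$. So $q_j(z)/S_j(z)\le9^{-(i+1)}$ on this interval.

Consider the polynomial
$$H(z_1,\dots,z_J)=\Bigl(\sum_{j=1}^J\frac{q_j(z_j)}{S_j(z_j)}-\frac14\Bigr)\prod_{j=1}^JS_j(z_j).$$
It has degree at most $D_j$ in $z_j$. Its coefficients have absolute sum at most $(J+1)\prod_j2(1+2A)^{D_j}\le e^{CJ^3}$. Moreover:

- **(a)** if $-A\le z_j\le-\varepsilon_j$ for all $j$, then $H\le0$;
- **(b)** if $z_j\ge0$ for some $j$, then $H\ge\frac14\prod_j\varepsilon_j^{D_j}\ge e^{-CJ^4}$.

We now turn $H$ into a batch loss. Set
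$$k_j=\lceil C_12^{jd/2}/\varepsilon_j\rceil,\qquad n_j=\lfloor c_2b\,2^{-i/4}\rfloor.$$
Since $d\ge3$, we have $k_j\le2C_12^{Jd/2}2^{-i/4}$. First choose $c_2$ so small that $\sum_jD_jn_j\le b$. Then choose $c_1$ so small that $k_j\le n_j$ for all $j$ and
$$\sum_j\frac{2D_jk_j^2}{n_j}\le\frac{C2^{Jd}}b\sum_{i\ge0}(i+1)^22^{-i/4}\le\frac\Lambda2.$$

Let $Z_j$ be the statistic of Lemma 5 with parameters $(k_j,n_j)$, and put $z_j=\mathbb EZ_j-2\varepsilon_j$. Then
$$-A\le v_j-3\varepsilon_j\le z_j\le v_j-\varepsilon_j.\tag{4}$$
Disjoint parts of one batch supply $D_j$ independent copies of $Z_j-2\varepsilon_j$ for every $j$. Replace each monomial of $H$ by the corresponding product of distinct copies. This gives an unbiased estimator of $H(z_1,\dots,z_J)$, bounded in absolute value by
$$e^{CJ^3}\prod_j\bigl(3C_1b^4e^{2k_j^2/n_j}\bigr)^{D_j}\le\exp\bigl(C(\log b)^4+\Lambda/2\bigr)=:B.$$
Let $\ell$ be this estimator divided by $B$.

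At a perfect match, (4) and (a) give $F_\ell\le0$. Hence any $\beta'$ in Definition 1 satisfies
$$H\le B\gamma\le\exp\bigl(C(\log b)^4-L/2\bigr).$$
If $L$ is at least a large enough multiple of $(\log b)^4$, this is below the bound in (b). So $z_j<0$ for every $j$, and (4) gives $v_j<3\varepsilon_j$. Lemma 1 finally yields
$$\mathcal L(\alpha,\beta')\le C2^{-J}\Bigl(1+\sum_{i\ge0}2^{-i/4}\Bigr)\le C(b\Lambda)^{-1/d}.\qquad∎$$

### A.4 The Error of Mini-POT

*Proof of Proposition 1.* Let $U$ be the uniform probability measure on $[0,1/3]^d$. Put $w=(1,\dots,1)$, $w'=\frac23w$ and $\varepsilon=c_3b^{-1/d}$, with $c_3\le1/4$. Define
$$\alpha=U+(m_\alpha-1)\delta_w,\qquad\beta=U,\qquad\beta'=(1-\varepsilon)\delta_w+\varepsilon\delta_{w'}.$$
Then $\beta$ is a perfect match and $\mathcal L(\alpha,\beta')\ge\varepsilon/3$. It remains to show that $F_{\ell_s}(\alpha,\beta')\le F_{\ell_s}(\alpha,\beta)$.

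For $\beta'$, matching first at $w$ gives
$$\ell_s\le(s-\tilde\alpha(\{w\}))_++(s-\tilde\beta'(\{w\}))_+.$$
Since $m_\alpha>2$, Hoeffding's inequality bounds the probabilities of $\tilde\alpha(\{w\})<1$ and of $\tilde\beta'(\{w\})<1/2$ by $e^{-cb}$. For $\beta$, the bounded density of $U$ gives $\mathbb P(\|x_i-y_j\|\le r)\le Cr^d$.

If $s\le1/2$, then $F_{\ell_s}(\alpha,\beta')\le2se^{-cb}$. With probability at least $1/2$, all $b^2$ distances between the batches from $\alpha$ and $\beta$ exceed $cb^{-2/d}$. So $F_{\ell_s}(\alpha,\beta)\ge csb^{-2/d}$.

If $s>1/2$, then $F_{\ell_s}(\alpha,\beta')\le e^{-cb}+\varepsilon$. For $r=cb^{-1/d}$, the expected $\tilde\beta$-mass within distance $r$ of the reference batch is at most $1/4$. So $F_{\ell_s}(\alpha,\beta)\ge r/(4\sqrt d)$.

In both cases the required inequality holds when $c_3$ is small and $b$ is large, uniformly in $s$. ∎
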